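\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Closed forms for the discrete total variation limit:\\
sharp lower bounds for the distribution function and the cumulants}
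\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The discrete total variation of a multinomial histogram with $n$ cells, centered at a
null $\br$ with all $r_i>0$, has as its limit a sum $Q_\br$ of $n-1$ correlated folded
normal variables. Bani\'c and Elezovi\'c wrote its distribution function as a product of
two error functions when $n=3$ and $r_1=r_3$. They also gave its third cumulant as an
elementary function of $\br$, and asked whether the fourth is elementary for $n\ge5$. We
determine how far such formulas extend. The normal dimension of a function is the least
$k$ for which it has a finite formula in elementary functions and normal distribution
functions of at most $k$ variables, with arbitrary constants, nesting and inversion. For
$n\ge3$ and every fixed positive null, the distribution function of $Q_\br$ has normal
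dimension exactly $n-1$, with the single exception $n=3$, $r_1=r_3$. This follows from a
classification that covers the sum of the absolute values of any nonsingular centered
Gaussian vector. As a function of $\br$, the cumulant $\kappa_m(Q_\br)$ is elementary
if and only if $m\le3$ or $n\le4$. Otherwise its normal dimension is exactly
$2\lfloor\min(m,n-1)/2\rfloor$, even when only the weight of the first cell varies.
Under the uniform null we show that, for $n\ge6$, the fifth cumulant is an elementary
constant if and only if the expected maximum of six independent standard normal
variables is one; whether it is, we do not decide.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=(X_1,\ldots,X_n)$ be multinomial with $N$ trials and cell probabilities $\br$,
all positive, and put $\Delta_i=r_{i+1}-r_i$. The centered discrete total variation is
\[
 d_\br=\sum_{i=1}^{n-1}|X_{i+1}-X_i-N\Delta_i| .
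\]
As $N\to\infty$, $d_\br/\sqrt N$ converges in law to $Q_\br=\sum_{i=1}^{n-1}|G_i|$,
where $G$ is a nonsingular centered Gaussian vector with
\begin{equation}\label{eq:cov}
 \Cov(G_i,G_j)=-\Delta_i\Delta_j+
 \begin{cases} r_i+r_{i+1},& j=i,\\ -r_{i+1},& j=i+1,\\ 0,& j\ge i+2\end{cases}
\end{equation}
\cite[Theorem~3.1]{BE}. Under the uniform null $\sqrt n\,Q_\br$ has the law of
$D=\sum_{i=1}^{n-1}|W_{i+1}-W_i|$, with independent standard normal $W_i$.

Bani\'c and Elezovi\'c~\cite{BE} give several closed forms for this limit. For $n=3$ its
distribution function is a bivariate normal probability, which factors into two error
functions if $r_1=r_3$ \cite[Proposition~4.14]{BE}. For $n=4$ the density under the
uniform null reduces to Owen's $T$ function \cite[Remark~3.2]{BE}. The first three
cumulants are elementary functions of $\br$ \cite[Theorem~4.10]{BE}, and the fourth is
elementary for $n\le4$ and under the uniform null. Their open problem~4 asks for an
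elementary form of $\kappa_4(Q_\br)$ when $n\ge5$, and their open problem~1 asks for
elementary values of the higher uniform cumulants.

In two of these formulas an integral turns out simpler than its dimension suggests. One
may therefore hope for further simplifications, for more cells, for other nulls or at
higher order. We prove lower bounds that exclude them for the distribution function and
for the cumulants as functions of the null. The bounds are stated in terms of the
\emph{normal dimension} $\nd f$, the least $k$ such that $f$ has a finite formula in
elementary functions and normal distribution functions of at most $k$ variables
(Definition~\ref{def:formula}). Elementary functions have $\nd=0$, formulas in error
functions have $\nd\le1$, and formulas in Owen's $T$ have $\nd\le2$.

\paragraph{Relation to the literature.}
The upper bounds below rest on classical reductions. Absolute normal moments were
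reduced to orthant probabilities by Nabeya~\cite{nabeya1952,nabeya1961},
Kamat~\cite{kamat1953a}, and Kan and Robotti~\cite{KR}. The first four moments of $D$
are due to Kamat~\cite{kamat1953}, with the last constant put in closed form by
Finch~\cite{finch2015}. The decomposition of the normal measure of a polytope along its
faces goes back to Owen~\cite{owen} and Ruben~\cite{ruben}. Orthant probabilities
satisfy the differential equations of Schl\"afli and Plackett~\cite{plackett}, and
Aomoto~\cite{aomoto} wrote them as iterated integrals of logarithmic forms.

Lower bounds begin with Liouville's theorem that the error function is not elementary;
see~\cite{rosenlicht}. Risch~\cite{risch} treated implicit formulas, and Singer,
Saunders and Caviness~\cite{SSC} formulas containing error functions. The closest
statistical result that we know is that of Osan, Chu and Yu~\cite{OCY}: for one
particular parent law, the distribution function of the sample variance of three
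observations is not elementary. We know of no earlier lower bound for $Q_\br$ beyond
Liouville's.

Our algebraic tool adapts the method of Ax~\cite{ax}, with the connection forms used by
Bl\'azquez-Sanz, Casale, Freitag and Nagloo~\cite{BCFN}. Pila and Tsimerman~\cite{PT}
applied Ax's theorem to integration in finite terms. The use of Lie brackets to separate
an iterated integral from products of shorter ones goes back to Ree~\cite{ree}. These
ideas turn a lower bound into the statement that a certain signed sum does not cancel.
Cancellation does occur, as the product of two error functions shows. The main work is
to exclude it for \emph{every} other covariance matrix, and for every cumulant.

\paragraph{Contributions.}
\begin{enumerate}
\item For any nonsingular centered Gaussian vector of length $\ell\ge2$, the density of
$\sum|G_i|$ has normal dimension $\ell-1$. The distribution function and the quantile
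function have normal dimension $\ell$, unless $\ell=2$ and the two variances are equal
(Theorem~\ref{thm:cdf}). Hence the product formula of~\cite{BE} is the only drop in
dimension among all $n\ge3$ and all positive nulls (Corollary~\ref{cor:cdf}).
\item The normal dimension of $\br\mapsto\kappa_m(Q_\br)$ for all $m$ and $n$
(Theorem~\ref{thm:cum}). In particular $\kappa_4(Q_\br)$ has no elementary form for any
$n\ge5$, which answers the first question of open problem~4 of~\cite{BE}. Even
trivariate normal distribution functions with arbitrary arguments do not suffice.
\item Under the uniform null, a reduction of the case $m=5$ of open problem~1
of~\cite{BE} to the single constant $\E\max(W_1,\ldots,W_6)$
(Proposition~\ref{prop:five}).
\end{enumerate}
No proof depends on a numerical computation or on a conjecture.

\paragraph{Organisation.}
Section~\ref{sec:formulas} defines formulas and derives two identities that they must
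satisfy. The first is applied to the distribution function in Section~\ref{sec:cdf}, and
the second to the cumulants in Section~\ref{sec:cum}. Section~\ref{sec:five} treats the
fifth uniform cumulant. Sections~\ref{sec:discussion} and~\ref{sec:open} describe the
scope of the results and what remains open.

\section{Formulas and their derivations}\label{sec:formulas}

Write $[j]=\{1,\ldots,j\}$ and $\Phi_j(\tau;R)=\Pr(Z_i\le\tau_i,\ i\in[j])$, where
$Z\sim\mathcal N(0,R)$ and $R$ is a positive definite correlation matrix. As usual
$\Phi=\Phi_1$ and $\varphi=\Phi'$. The variables are $x=(x_1,\ldots,x_p)$, and
$\partial_\nu=\partial/\partial x_\nu$.

\begin{definition}\label{def:formula}
Let $U\subset\R^p$ be nonempty, open and connected. A \emph{$k$-formula} on $U$ is a
finite list $y=(y_a)$ of complex-valued real-analytic functions on $U$, together with
equally many equations that they satisfy, each of one of the following types:
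\begin{enumerate}
\item[(F1)] $P(x,y)=0$, where $P$ is a polynomial with complex coefficients;
\item[(F2)] $y_a=\exp y_b$;
\item[(F3)] $y_a=\Phi_j(\tau;R)$, where $1\le j\le k$, the $\tau_i$ and the off-diagonal
entries of $R$ are real-valued members of the list, and $R$ is positive definite on $U$.
\end{enumerate}
The Jacobian determinant of the equations with respect to $y$, evaluated at $y(x)$, must
not vanish identically. The \emph{normal dimension} $\nd f$ is the least $k\ge0$ such
that $f$, restricted to some $U$, is a member of a $k$-formula.
\end{definition}

An explicit nested expression is a formula: list its subexpressions, and the Jacobian is
triangular. Roots and other algebraic functions come from (F1). Logarithms,
trigonometric functions and their inverses come from (F2). Finitely many case
distinctions are removed by shrinking $U$. Two formulas on $U$ can be joined into one,
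and a rational change of variables with a rational inverse does not alter $\nd$.

If $p=1$ and $f'>0$, then $\nd f^{-1}=\nd f$. Indeed, introduce a new variable $x'$, add
$x$ to the list and add the equation $f=x'$. This multiplies the Jacobian determinant by
$\pm f'$.

We shall also use that the normal measure of a simplex in $\R^j$ is an integer
combination of $1$ and of values of $\Phi_1,\ldots,\Phi_j$. The $j+1$ half-spaces $H_i$
that define the simplex cover $\R^j$, so $\prod_i(1-\mathbf 1_{H_i})=0$. This expresses
$\prod_i\mathbf 1_{H_i}$ through products of at most $j$ factors.

For derivations $\xi_i$ of a field put
$[\xi_1,\ldots,\xi_j]=[\xi_1,[\xi_2,\ldots,[\xi_{j-1},\xi_j]\ldots]]$ and
$[\xi_1]=\xi_1$. This bracket is a signed sum of products of $\xi_1,\ldots,\xi_j$ in
different orders. Exactly one of the products has $\xi_j$ in the last place, namely
$+\xi_1\cdots\xi_j$.

\begin{proposition}[Identities satisfied by a formula]\label{prop:lie}
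Let $f$ be a member of a $k$-formula on $U$. Let finitely many further functions be
given, each a member of a formula on $U$ of any dimension. Then there is a field $L$ of
quotients of analytic functions on $U$, which contains $\C(x)$ and all these functions
and is closed under the $\partial_\nu$, with the following properties. Let $\g$ be the
Lie algebra of the derivations of $L$ that vanish on $\C(x)$ and commute with all
$\partial_\nu$, and let $\g'=[\g,\g]$.
\begin{enumerate}
\item[(a)] An element of $L$ is annihilated by $\g$ if and only if it is algebraic over
$\C(x)$.
\item[(b)] $[\xi_1,\ldots,\xi_{k+1}]f=0$ for all $\xi_i\in\g'$.
\item[(c)] There is a subspace $\h$ with $\g=\h+\g'$ such that
$[\xi_1,\ldots,\xi_w]f=0$ for all $\xi_i\in\h$, whenever $w\ge2$ and $2w>k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Join all the given formulas into one.

\emph{A matrix for each transcendental equation.} To an equation (F2) attach the
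$1\times1$ matrix $Y=e^u$, with the argument $u=y_b$. To an equation (F3) attach the
following matrix function of the arguments $u=(\tau,R)$, indexed by the subsets of
$[j]$. With $q_S=\tau_S^{\top}R_S^{-1}\tau_S$, put
\[
 Y_{S,T}=e^{-q_S/2}\Pr(Z_i\le\tau_i,\ i\in T\setminus S\mid Z_S=\tau_S)
 \qquad(S\subseteq T),
\]
and $Y_{S,T}=0$ if $S\not\subseteq T$. We call matrices with this pattern of zeros
\emph{triangular}. The matrix $Y$ is invertible and $Y_{\varnothing,[j]}=\Phi_j$.

Let $\tau_{i|S}$ and $\rho_{ii'|S}$ be the standardized thresholds and the correlations
given $Z_S=\tau_S$, so that $q_{S\cup i}=q_S+\tau_{i|S}^2$. Plackett's identity
$\partial\Phi_j/\partial\rho_{ii'}=\partial^2\Phi_j/\partial\tau_i\partial\tau_{i'}$
\cite{plackett}, applied to the conditional law, gives
\begin{equation}\label{eq:plackett}
 \dd Y_{S,T}=-\frac{\dd q_S}{2}\,Y_{S,T}
 +\sum_{i\notin S}\frac{\dd\tau_{i|S}}{\sqrt{2\pi}}\,Y_{S\cup i,T}
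 +\sum_{\substack{i<i'\\ i,i'\notin S}}
 \frac{\dd\arcsin\rho_{ii'|S}}{2\pi}\,Y_{S\cup\{i,i'\},T}.
\end{equation}
So in both cases $\partial Y/\partial u_b=\omega_bY$ with triangular $\omega_b$. The
entries of $\omega_b$ are polynomials in $u$ and the $(\det R_S)^{-1/2}$. Equality of
the mixed derivatives of $Y$ gives
\begin{equation}\label{eq:flat}
 \partial\omega_b/\partial u_a-\partial\omega_a/\partial u_b=[\omega_a,\omega_b].
\end{equation}

\emph{The field.} Substitute the members of the list for the arguments $u$. Let $L$ be
generated over $\C(x)$ by the $y_a$, the roots $(\det R_S)^{1/2}$ and the entries of all
the matrices $Y$. The Jacobian has entries in $L$, so $\partial_\nu y_a\in L$ by Cramer's
rule. Hence $L$ is closed under $\partial_\nu$.

For a derivation $\xi$ of $L$ over $\C$, and for each of the matrices $Y$, put
\[
 \omega(\xi)=\sum_b\omega_b\,\xi u_b,\qquad
 \theta(\xi)=Y^{-1}\bigl(\xi Y-\omega(\xi)Y\bigr).
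\]
The matrix $\theta(\xi)$ measures the failure of the chain rule for $Y$. It is triangular
and $L$-linear in $\xi$, and $\theta(\partial_\nu)=0$. Every derivation obeys the chain
rule on polynomials in $u$ and the $(\det R_S)^{-1/2}$. By~\eqref{eq:flat}, the
operators $\nabla_\xi=\xi-\omega(\xi)$ therefore satisfy
$[\nabla_\xi,\nabla_\eta]=\nabla_{[\xi,\eta]}$. Applying this to $Y$ and using
$\nabla_\xi Y=Y\theta(\xi)$, we get
\begin{equation}\label{eq:MC}
 \theta([\xi,\eta])=[\theta(\xi),\theta(\eta)]+\xi\theta(\eta)-\eta\theta(\xi).
\end{equation}

Let $\mathcal D$ be the finite-dimensional $L$-space of derivations of $L$ over $\C(x)$.
Suppose that $\xi\in\mathcal D$ and that $\theta(\xi)=0$ for all the matrices of one of
the given formulas. Applying $\xi$ to the equations of that formula shows that
$(\xi y_a)$ is in the kernel of its Jacobian, and so is zero. In particular,
\begin{equation}\label{eq:kill}
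 \theta(\xi)=0\text{ for all the matrices of the formula for }f
 \quad\Longrightarrow\quad \xi f=0 .
\end{equation}
If $\theta(\xi)=0$ for all the matrices of all the formulas, then $\xi$ annihilates every
generator of $L$, so $\xi=0$.

\emph{Proof of (a).} By the last sentence, the entries of the matrices $\theta$ span the
dual of $\mathcal D$. Choose a basis $\theta^1,\ldots,\theta^s$ among them, and let
$\xi^1,\ldots,\xi^s$ be the dual basis of $\mathcal D$. For $\xi\in\mathcal D$ we have
$[\partial_\nu,\xi]\in\mathcal D$, and \eqref{eq:MC} gives
$\theta([\partial_\nu,\xi])=\partial_\nu\theta(\xi)$. Hence
$\theta^a([\partial_\nu,\xi^b])=0$ for all $a$ and $b$, so every $\xi^b$ lies in $\g$.
Thus $\g$ spans $\mathcal D$ over $L$. In characteristic zero the common kernel of
$\mathcal D$ consists of the algebraic elements, which proves~(a).

The same identity shows that $\theta(\xi)$ is constant for $\xi\in\g$. So $\g$ has finite
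dimension over $\C$, and by~\eqref{eq:MC} each $\theta$ is a Lie homomorphism from $\g$
to the triangular complex matrices.

\emph{Proof of (b).} For $\xi\in\g'$ the matrix $\theta(\xi)$ has zero diagonal. A chain
of subsets of $[j]$, $j\le k$, has at most $k$ strict inclusions. So in the formula for
$f$ any product of $k+1$ such matrices vanishes, and \eqref{eq:kill} applies.

\emph{Proof of (c).} Consider an equation (F3), and let
$\chi_S(\xi)=\theta(\xi)_{S,S}$. For $i\notin S$, restriction to the $2\times2$ block
with indices $S$ and $S\cup i$ is multiplicative on triangular matrices. We claim:
\begin{equation}\label{eq:scalar}
 \text{if $\chi_S=\chi_{S\cup i}$ on $\g$, then this block of every $\theta(\xi)$ is
 scalar.}
\end{equation}
Put $\sigma=\tau_{i|S}$ and $e=\exp(-\sigma^2/2)$; both lie in $L$. Then
$\chi_{S\cup i}(\xi)-\chi_S(\xi)=\xi e/e+\sigma\,\xi\sigma$. If this vanishes on $\g$, it
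vanishes for every derivation of $L$ over $\C$, because these are spanned by $\g$ and
the $\partial_\nu$. If $\sigma$ were not constant, $\sigma$ and $e$ would be
algebraically independent over $\C$, and some derivation would have $\xi\sigma=0$ and
$\xi e=1$. So $\sigma$ is constant. The block of $Y$ is then $e^{-q_S/2}$ times a
constant matrix, and the block of $\omega(\xi)$ is the scalar $-\frac12\xi q_S$. This
proves~\eqref{eq:scalar}.

Choose $\xi_0\in\g$ at which any two different functionals $\chi_S$, from any of the
equations, take different values. Let $\h$ be the generalized null space of
$\operatorname{ad}\xi_0$. Then $\g=\h+[\xi_0,\g]$, so $\g=\h+\g'$.

Fix an equation (F3) of the formula for $f$. The eigenvalues of $\theta(\xi_0)$
correspond to the different functionals $\chi$ among its $\chi_S$. Let $P_\chi$ be the
projections onto the generalized eigenspaces. They are polynomials in $\theta(\xi_0)$,
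so they are triangular, and $(P_\chi)_{S,S}=\mathbf 1\{\chi_S=\chi\}$. For $\xi\in\h$ the
matrix $\theta(\xi)$ is annihilated by a power of $\operatorname{ad}\theta(\xi_0)$, and
therefore commutes with every $P_\chi$. So does
\[
 \theta_0(\xi)=\theta(\xi)-\sum_\chi\chi(\xi)P_\chi ,
\]
which has zero diagonal. Its entry at $(S,S\cup i)$ also vanishes. If
$\chi_S\ne\chi_{S\cup i}$, that entry equals the same entry of
$[P_{\chi_S},\theta_0(\xi)]=0$. If $\chi_S=\chi_{S\cup i}$, apply~\eqref{eq:scalar} to
$\xi$ and $\xi_0$.

Thus $\theta_0(\xi)_{S,T}=0$ unless $|T\setminus S|\ge2$, and a product of $w$ such
matrices vanishes when $2w>k$. Since $w\ge2$ and the $P_\chi$ commute with all the
matrices involved,
\[
 \theta([\xi_1,\ldots,\xi_w])=[\theta_0(\xi_1),\ldots,\theta_0(\xi_w)]=0 .
\]
For an equation (F2), $\theta$ vanishes on all of $\g'$. Now \eqref{eq:kill} gives~(c).
\end{proof}

\begin{remark}[Gamma and beta laws]\label{rem:pearson}
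For $k\ge1$ the proposition remains true if we also admit equations $y_a=\Gamma(y_b)$,
where $\Gamma'\ne0$ and $\Gamma''/\Gamma'$ is rational. This covers the gamma and beta
distribution functions with fixed parameters. Attach the matrix
$Y=\bigl(\begin{smallmatrix}1&\Gamma\\0&\Gamma'\end{smallmatrix}\bigr)$. A product of two
triangular $2\times2$ matrices with zero diagonal vanishes, and for this matrix the
proofs of (b) and (c) need nothing more.
\end{remark}

\section{The distribution function}\label{sec:cdf}

In this section the covariance matrix is fixed and the only variable is $x>0$.

\begin{theorem}[Sums of folded normals]\label{thm:cdf}
Let $\ell\ge2$, let $G$ be a centered Gaussian vector in $\R^\ell$ with nonsingular
covariance $\Sigma$, and let $F(x)=\Pr(|G_1|+\cdots+|G_\ell|\le x)$. Then
$\nd F'=\ell-1$, and
\[
 \nd F=\nd F^{-1}=
 \begin{cases}1,&\text{if $\ell=2$ and $\Sigma_{11}=\Sigma_{22}$},\\
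 \ell,&\text{otherwise.}\end{cases}
\]
\end{theorem}

For $n=3$, \eqref{eq:cov} gives $\Var G_1-\Var G_2=3r_2(r_1-r_3)$. The theorem with
$\ell=n-1$ therefore has the following consequence.

\begin{corollary}[The limit law]\label{cor:cdf}
For $n\ge3$ and every null with all $r_i>0$, the density of $Q_\br$ has normal dimension
$n-2$. Its distribution function and its quantile function have normal dimension $n-1$,
except when $n=3$ and $r_1=r_3$.
\end{corollary}

We prove the theorem after three lemmas. Write $G=AZ$ with $Z$ standard normal in
$\R^\ell$. Then $F(x)$ is the normal measure of $x\mathcal P$, where
$\mathcal P=\{z:\|Az\|_1\le1\}$. This cross-polytope has the vertices $\pm A^{-1}e_i$,
of squared norm $(\Sigma^{-1})_{ii}$. Any two vertices that are not opposite span an
edge.

For a face $E$ let $o_E$ be the point of its affine hull nearest to the origin. If $E$ is
a facet of the face $E'$, let $\mathbf n(E',E)$ be its outer unit normal within $E'$.
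Then $o_E-o_{E'}=h(E',E)\,\mathbf n(E',E)$, where
$h(E',E)=\langle o_E,\mathbf n(E',E)\rangle$ may have either sign or be zero.

A \emph{flag} is a chain of faces
$\mathcal P=E_0\supset E_1\supset\cdots\supset E_\ell=\{v\}$ with $E_j$ of codimension
$j$. Its \emph{heights} are $h_j=h(E_{j-1},E_j)$. Its normals are orthonormal, so
\begin{equation}\label{eq:pyth}
 |o_{E_j}|^2=h_1^2+\cdots+h_j^2,\qquad |v|^2=h_1^2+\cdots+h_\ell^2 .
\end{equation}
Also $h_1>0$, since the origin is interior to $\mathcal P$. Define functions of $x$ by
$I(\varnothing)=1$ and
\[
 I(h_1,\ldots,h_j)(x)=\int_0^xh_1\varphi(h_1t)\,I(h_2,\ldots,h_j)(t)\,\dd t .
\]
They are odd in each $h_i$. For $\bh\in(0,\infty)^\ell$ let $c(\bh)$ be the sum of the
signs of the products of the heights, over all flags whose heights have the absolute
values $\bh$.

\begin{lemma}[Expansion over flags]\label{lem:flags}
$F=\sum_\bh c(\bh)I(\bh)$. Moreover $\nd F\le\ell$ and $\nd F'\le\ell-1$.
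\end{lemma}

\begin{proof}
Let $\gamma_E(x)$ be the standard normal measure of $x(E-o_E)$ in the linear space
parallel to $E$, with $\gamma_E=1$ for a vertex. As $x$ grows, the facet of
$x(E'-o_{E'})$ that corresponds to $E$ moves outwards with speed $h=h(E',E)$. Its
Gaussian surface measure is $\varphi(hx)\gamma_E(x)$. Hence
\[
 \gamma_{E'}'(x)=\sum_Eh(E',E)\,\varphi\bigl(h(E',E)x\bigr)\gamma_E(x),
 \qquad\gamma_{E'}(0)=0 .
\]
Iteration from $F=\gamma_{\mathcal P}$ gives the expansion. For positive $h_i$,
$I(h_1,\ldots,h_j)$ is the normal measure of the simplex
$\{x\ge z_1/h_1\ge\cdots\ge z_j/h_j\ge0\}$, so it has a $j$-formula on $(0,\infty)$. Both
bounds follow.
\end{proof}

The next lemma excludes cancellation. Let $\varrho$ be the largest norm of a vertex, and
call a flag \emph{extreme} if its vertex has norm $\varrho$. Let $H$ be the largest last
height $h_\ell$ of an extreme flag.

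\begin{lemma}[The largest last height]\label{lem:geom}
\begin{enumerate}
\item[(a)] Suppose that $\ell\ge3$ or $\Sigma_{11}\ne\Sigma_{22}$. If $c(\bh)\ne0$ and
$|\bh|=\varrho$, then $h_j<H$ for all $j<\ell$.
\item[(b)] For every $\Sigma$ there is an $\bh^*$ with $c(\bh^*)\ne0$, $|\bh^*|=\varrho$
and $h_\ell^*=H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an extreme flag that ends with the edge $[v,v']$ and the vertex $v$. Then $[v,-v']$
is also an edge. Let $\alpha$ and $\alpha'$ be the angles at $v$ between these two edges
and the segment $[v,0]$. Both are positive, and $\alpha+\alpha'$ is the angle at $v$ of
the triangle with vertices $v,v',-v'$. Since
\[
 \langle v-v',v+v'\rangle=\varrho^2-|v'|^2\ge0,
\]
we have $\alpha+\alpha'\le\pi/2$, with equality only if $|v'|=\varrho$. In particular
$h_\ell=\varrho\cos\alpha>0$. The number $\varrho\cos\alpha'$ is also the last height of
an extreme flag. So~\eqref{eq:pyth} gives
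\begin{equation}\label{eq:thales}
 h_1^2+\cdots+h_{\ell-1}^2=\varrho^2\sin^2\alpha\le\varrho^2\cos^2\alpha'\le H^2 .
\end{equation}

(a) The vector $\bh$ comes from an extreme flag with nonzero heights. If $\ell\ge3$, the
left side of~\eqref{eq:thales} has at least two positive terms, so each is less than
$H^2$. If $\ell=2$ and $\Sigma_{11}\ne\Sigma_{22}$, then
$(\Sigma^{-1})_{11}\ne(\Sigma^{-1})_{22}$. Hence $|v'|<\varrho$, and the first inequality
in~\eqref{eq:thales} is strict.

(b) We find a weighted sum of the $c(\bh)$ that is positive. For a proper face $E$ let
$\mathcal N_E$ be its outer normal cone, and put
\[
 \Psi(E)=\int_{\mathcal N_E}e^{-\langle z,o_E\rangle}\,\dd z,\qquad\Psi(\mathcal P)=1 .
\]
On $\mathcal N_E$ the form $\langle z,o_E\rangle$ is the support function of
$\mathcal P$, so $0<\Psi(E)<\infty$. The vector $o_E$ lies in the span of $\mathcal N_E$.
The facets of $\mathcal N_E$ are the cones $\mathcal N_{E'}$, where $E'$ has $E$ as a
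facet. On such a facet the inner unit normal is $\mathbf n(E',E)$, and
$\langle z,o_E\rangle=\langle z,o_{E'}\rangle$. The divergence theorem for the field
$-o_Ee^{-\langle z,o_E\rangle}$ now gives
\[
 |o_E|^2\,\Psi(E)=\sum_{E'}h(E',E)\,\Psi(E').
\]
Iterate this identity and use~\eqref{eq:pyth}. Then sum over the pairs $(E,v)$ that
consist of an edge and one of its ends, with $|v|=\varrho$ and $h(E,\{v\})=H$. The last
heights of extreme flags are positive, so the result is
\[
 \sum_{|\bh|=\varrho,\ h_\ell=H}c(\bh)\prod_{j=1}^{\ell-1}\frac{h_j}{h_1^2+\cdots+h_j^2}
 =\sum_{(E,v)}\Psi(E)>0 .
\]
Hence some $c(\bh)$ on the left is nonzero.
\end{proof}

Let $\mathcal H$ be the finite set of the nonzero absolute heights. We shall apply
Proposition~\ref{prop:lie} with the further functions $I(h_1,\ldots,h_j)$, $j\le\ell$,
$h_i\in\mathcal H$. The next lemma holds for any field $L$ obtained in this way.

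\begin{lemma}[Action on the iterated integrals]\label{lem:action}
Every $\xi\in\g'$ annihilates the functions $\varphi(hx)$, $h\in\mathcal H$, and
$b_h(\xi)=\xi I(h)$ is constant. The map $\xi\mapsto(b_h(\xi))_{h\in\mathcal H}$ takes
$\g'$ onto $\C^{\mathcal H}$. For $\xi_1,\ldots,\xi_j\in\g'$,
\begin{equation}\label{eq:word}
 \xi_1\cdots\xi_j\,I(h_1,\ldots,h_j)=b_{h_1}(\xi_1)\cdots b_{h_j}(\xi_j).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi_h=\varphi(hx)=I(h)'/h$. An element $\xi\in\g$ commutes with $\dd/\dd x$, so
$\xi\varphi_h$ solves the equation $y'=-h^2xy$. Hence
\[
 \xi\varphi_h=a_h(\xi)\varphi_h,\qquad \xi I(h)=a_h(\xi)I(h)+b_h(\xi),
\]
with linear functionals $a_h,b_h$ on $\g$, and $a_h$ vanishes on $\g'$. The functions
$\varphi_h$ and $\varphi_h/\varphi_{h'}$, $h\ne h'$, are not algebraic. By
Proposition~\ref{prop:lie}(a) there is an $\eta\in\g$ for which the $a_h(\eta)$ are
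nonzero and distinct. For all $\xi\in\g$,
\begin{equation}\label{eq:ab}
 b_h([\xi,\eta])=a_h(\eta)b_h(\xi)-a_h(\xi)b_h(\eta).
\end{equation}
So the image of $\g'$ is invariant under a diagonal matrix with distinct entries, and is
therefore a coordinate subspace.

Suppose that this subspace misses the coordinate $h$. Then \eqref{eq:ab} gives
$b_h=\lambda a_h$ on $\g$ for a constant $\lambda$, so $\g$ annihilates
$y=(I(h)+\lambda)/\varphi_h$. Being entire and algebraic, $y$ is a polynomial. But
$y'-h^2xy=h/\sqrt{2\pi}$ has no polynomial solution. Hence the map is onto.

Finally, for $\xi\in\g'$ the derivative of $\xi I(h_1,\ldots,h_j)$ is
$h_1\varphi_{h_1}\,\xi I(h_2,\ldots,h_j)$. By induction on $j$,
$\xi I(h_1,\ldots,h_j)$ equals $b_{h_j}(\xi)I(h_1,\ldots,h_{j-1})$ plus a constant linear
combination of the $I(h_1,\ldots,h_i)$ with $i<j-1$. Applying this $j$ times
gives~\eqref{eq:word}.
\end{proof}

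\begin{proof}[Proof of Theorem~\ref{thm:cdf}]
Apply Proposition~\ref{prop:lie} to a formula of least dimension for $F$, or for $F'$.
Take $\bh^*$ from Lemma~\ref{lem:geom}(b), and choose $\xi_1,\ldots,\xi_\ell\in\g'$ with
$b_h(\xi_j)=\mathbf 1\{h=h_j^*\}$.

Suppose first that $\ell\ge3$ or $\Sigma_{11}\ne\Sigma_{22}$. By~\eqref{eq:word}, a term
$c(\bh)I(\bh)$ can contribute to $[\xi_1,\ldots,\xi_\ell]F$ only if $\bh$ is a
permutation of $\bh^*$, and then $|\bh|=\varrho$. By Lemma~\ref{lem:geom}(a), the value
$H$ can occur in such an $\bh$ only in the last place. So the only product in the bracket
that contributes is the one ending in $\xi_\ell$, and
\[
 [\xi_1,\ldots,\xi_\ell]F=c(\bh^*)\ne0 .
\]
Proposition~\ref{prop:lie}(b) gives $\nd F\ge\ell$.

For the density,
\[
 [\xi_2,\ldots,\xi_\ell]F'
 =\sum_\bh c(\bh)\,h_1\varphi(h_1x)\,[\xi_2,\ldots,\xi_\ell]I(h_2,\ldots,h_\ell)
\]
is a constant combination of the linearly independent functions $\varphi(hx)$. By the
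same argument the coefficient of $\varphi(h_1^*x)$ is $h_1^*c(\bh^*)\ne0$. Hence
$\nd F'\ge\ell-1$. For $\ell=2$ the bracket is just $\xi_2$, so this step does not need
Lemma~\ref{lem:geom}(a) and holds for every $\Sigma$.

If $\ell=2$ and $\Sigma_{11}=\Sigma_{22}$, then $G_1+G_2$ and $G_1-G_2$ are independent,
and $|G_1|+|G_2|$ is the larger of their absolute values. So $F$ is a product of two
error functions, as in~\cite{BE}. Since $\xi_2F'\ne0$, also $\xi_2F\ne0$, and $\nd F=1$.

The other upper bounds are in Lemma~\ref{lem:flags}, and $\nd F^{-1}=\nd F$ was noted in
Section~\ref{sec:formulas}.
\end{proof}

\begin{remark}[Three and four uniform cells]
For $D$ with $n=3$ the squared heights are $(\frac12,\frac16)$ and $(\frac16,\frac12)$,
each for four flags. The value $H^2=\frac12$ occurs in both places, and
$I(a,b)+I(b,a)=I(a)I(b)$ produces the product formula. For $n=4$ the extreme flags have
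the squared heights
\[
 (\tfrac12,\tfrac16,\tfrac13),\qquad(\tfrac16,\tfrac12,\tfrac13),\qquad
 (\tfrac16,\tfrac1{66},\tfrac9{11}),\qquad(\tfrac1{10},\tfrac9{110},\tfrac9{11}),
\]
again each four times. Here $H^2=\frac9{11}$ occurs only in the last place.
\end{remark}

\section{The cumulants under a general null}\label{sec:cum}

The variable is now the null. We consider both the family of all positive nulls and the
line
\[
 \br(t)=\frac{(t,1,\ldots,1)}{t+n-1},\qquad t>0,
\]
which passes through the uniform null at $t=1$.

\begin{theorem}[The normal dimension of every cumulant]\label{thm:cum}
Let $m\ge1$, $n\ge2$ and $w=\lfloor\min(m,n-1)/2\rfloor$.
\begin{enumerate}
\item[(a)] If $m\le3$ or $n\le4$, then $\kappa_m(Q_\br)$ is a finite expression in $\br$
formed with arithmetic operations, square roots, $\pi$ and arcsines.
\item[(b)] If $m\ge4$ and $n\ge5$, then the functions $\br\mapsto\kappa_m(Q_\br)$ and
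$t\mapsto\kappa_m(Q_{\br(t)})$ both have normal dimension exactly $2w$.
\end{enumerate}
\end{theorem}

Put $\ell=n-1$. As variables we take $x_i=r_i/r_n$, $i\le\ell$, for the full family, and
$t$ for the line. The parameter set $\Omega$ is $(0,\infty)^\ell$ or $(0,\infty)$.
Multiplication by $r_n^{-m/2}$ does not alter $\nd$. So from now on $G$ has the
covariance~\eqref{eq:cov} divided by $r_n$, which we denote by $\Sigma$. We write $\mu_j$
and $\kappa_j$ for the moments and the cumulants of $\sum|G_i|$.

For $S\subseteq T\subseteq[\ell]$ let
\[
 \Pi_{S,T}=\E\Bigl(\prod_{i\in T\setminus S}\sgn G_i\Bigm|G_S=0\Bigr),
\]
and let $\Pi_{S,T}=0$ if $S\not\subseteq T$. These functions are analytic on $\Omega$.
Each is a combination of orthant probabilities of dimension at most $|T\setminus S|$, and
it vanishes if $|T\setminus S|$ is odd. With the partial correlations $\rho_{ij|S}$ of
$G$, Sheppard's arcsine formula and \eqref{eq:plackett} at $\tau=0$ give
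\begin{equation}\label{eq:schlafli}
 \Pi_{S,S\cup\{i,j\}}=\frac2\pi\arcsin\rho_{ij|S},\qquad
 \dd\Pi_{S,T}=\sum_{\substack{i<j\\ i,j\notin S}}
 \Pi_{S\cup\{i,j\},T}\;\dd\Pi_{S,S\cup\{i,j\}} .
\end{equation}

The following reduction is of the kind given in~\cite{nabeya1961,KR}. We include it
because we need the coefficients with $S=\varnothing$. For
$\varepsilon\in\{\pm1\}^\ell$ write $\varepsilon_T=\prod_{i\in T}\varepsilon_i$. Every
function of $\varepsilon$ is a unique linear combination of the $\varepsilon_T$.

\begin{lemma}[Reduction to sign moments]\label{lem:moments}
We have
\begin{equation}\label{eq:moments}
 \mu_j=\sum_{S\subseteq T,\ |T|\le j}
 a_{j,S,T}\,\frac{(2/\pi)^{|S|/2}}{(\det\Sigma_S)^{1/2}}\,\Pi_{S,T},
\end{equation}
where the $a_{j,S,T}$ are polynomials over $\mathbb Q$ in the entries of $\Sigma$ and the
reciprocals of its principal minors. Here $a_{j,\varnothing,T}$ is the coefficient of
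$\varepsilon_T$ in $\E\langle\varepsilon,G\rangle^j$.
\end{lemma}

\begin{proof}
Write $\langle\varepsilon,z\rangle^j=\sum_{|T|\le j}P_T(z)\varepsilon_T$ with polynomials
$P_T$, and put $s_T=\prod_{i\in T}\sgn G_i$. Then $\mu_j=\sum_T\E P_T(G)s_T$. For a
polynomial $P$, Gaussian integration by parts gives
\[
 \E\,G_bP(G)s_T=\sum_i\Sigma_{bi}\,\E\frac{\partial P}{\partial z_i}(G)s_T
 +\sum_{i\in T}\Sigma_{bi}\sqrt{\frac2{\pi\Sigma_{ii}}}\;
 \E\bigl(P(G)s_{T\setminus i}\bigm|G_i=0\bigr).
\]
The covariance given $G_i=0$ has the principal minors $\det\Sigma_{S\cup i}/\Sigma_{ii}$.
By induction on the degree, $\E P(G)s_T$ is a sum over $S\subseteq T$ of terms of the
stated form. The term with $S=\varnothing$ arises from the first sum alone, which is the
recursion for $\E P(G)$. Its coefficient is therefore $\E P(G)$.
\end{proof}

On the line only $\Delta_1$ is nonzero. By~\eqref{eq:cov}, $\Sigma$ is then tridiagonal,
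with off-diagonal entries $-1$ and diagonal $(1+v,2,\ldots,2)$, where
\[
 v=\frac{(n+1)t-1}{t+n-1}.
\]
The half-line $t>1/(n+1)$ corresponds to $0<v<n+1$. For every $v>0$ this matrix is the
covariance of $G_i=V_{i+1}-V_i$, where the $V_i$ are independent centered normal
variables, $\Var V_1=v$ and the other variances are $1$.

\begin{lemma}[The arcsines on the line]\label{lem:letters}
Put $s=1/v-1$. Let $i<j$ belong to $[\ell]\setminus S$. On the half-line,
$\Pi_{S,S\cup\{i,j\}}$ is constant unless $i$ and $j$ are the two smallest elements of
$[n]\setminus S$. In that case, with $l$ the third smallest element,
\[
 \dd\Pi_{S,S\cup\{i,j\}}=\omega_{ijl}:=
 -\frac{\sqrt{(j-i)(l-j)}}{\pi}\,\frac{\dd s}{(s+j)\sqrt{(s+i)(s+l)}} .
\]
The forms $\omega_{ijl}$, $1\le i<j<l\le n$, are linearly independent over $\C$.
\end{lemma}

\begin{proof}
Conditioning on $G_S=0$ merges neighbouring cells into blocks. The common values on the
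blocks are independent, and the reciprocal variance of a block is the sum of those of
its cells. Only the first block involves $v$. The first remaining edge is correlated
only with the second, so all other correlations are constant. The first three blocks
have the reciprocal variances $s+i$, $j-i$ and $l-j$. Hence
\[
 \rho_{ij|S}=-\sqrt{\frac{(s+i)(l-j)}{(s+j)(l-i)}},
\]
and differentiation gives $\omega_{ijl}$. The roots $\sqrt{(s+i)(s+l)}$ for different
pairs $i<l$ are linearly independent over $\C(s)$, and the functions $1/(s+j)$ are
linearly independent over $\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
The cumulant $\kappa_m$ is a polynomial in $\mu_1,\ldots,\mu_m$. In the nonzero terms
of~\eqref{eq:moments} with $j\le m$,
\begin{equation}\label{eq:sizes}
 |T|\le\min(m,\ell)\le2w+1,\qquad|T\setminus S|\le2w .
\end{equation}
This gives the upper bound in (b). It also gives (a), where $w\le1$.

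For the lower bound let $w\ge2$, and suppose that $\kappa_m$ is a member of a
$(2w-1)$-formula on some $U\subset\Omega$. Apply Proposition~\ref{prop:lie}, with the
$\Pi_{S,T}$ and the $(\det\Sigma_S)^{1/2}$ as further functions. We construct a bracket
that contradicts part~(c) of that proposition.

\emph{The action on the sign moments.} By~\eqref{eq:schlafli}, the matrices
$(\partial_\nu\Pi)\Pi^{-1}$ have algebraic entries. So for $\xi\in\g$ the matrix $\xi\Pi$
solves the same linear system as $\Pi$, and $\xi\Pi=\Pi\,C(\xi)$ with a constant matrix
$C(\xi)$. Since $\xi\eta\Pi=\Pi\,C(\xi)C(\eta)$, the map $C$ is a Lie homomorphism. The
matrix $C(\xi)$ is triangular. Its entry at $(S,T)$ vanishes for $|T\setminus S|<2$, and
equals $\xi\Pi_{S,T}$ for $|T\setminus S|=2$.

Let $\mathcal V$ be the complex span of $1$ and the arcsines $\Pi_{S,S\cup\{i,j\}}$. Each
$\xi\in\g$ maps $\mathcal V$ to constants and so defines a linear functional on
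$\mathcal V/\C$. We claim that every functional arises in this way. Otherwise some
nonconstant $y\in\mathcal V$ would be annihilated by $\g$, and so would be algebraic.
But $y$ is a constant linear combination of logarithms of algebraic functions. As an
algebraic function of any one variable, it therefore has a differential with at most
simple poles. So it has no poles and does not depend on that variable, a contradiction.
Since $\g'$ annihilates $\mathcal V$ and $\g=\h+\g'$, every functional comes from an
element of $\h$.

\emph{The bracket.} The functions in $\mathcal V$ are analytic on the connected set
$\Omega$, so they can be restricted to the half-line whether or not $U$ meets it. For
$a=1,\ldots,w$ choose $\xi_a\in\h$ such that, for $y\in\mathcal V$, $\xi_ay$ is the
coefficient of $\omega_{2a-1,2a,2a+1}$ in the restriction of $\dd y$. This is well defined
by Lemma~\ref{lem:letters}, as $2w+1\le n$. For $|T\setminus S|=2$ we obtain
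\[
 C(\xi_a)_{S,T}=\mathbf 1\bigl\{S\cap[2a+1]=[2a-2],\ T=S\cup\{2a-1,2a\}\bigr\}.
\]
Let $\zeta=[\xi_1,\ldots,\xi_w]$, and let $|T\setminus S|\le2w$. An entry at $(S,T)$ of a
product of the $w$ matrices $C(\xi_a)$ is a sum over chains from $S$ to $T$ in which each
factor adds exactly two elements. After the factor $C(\xi_a)$ the current set contains
$[2a]$, so no factor with a smaller index can follow. Only
$C(\xi_1)\cdots C(\xi_w)$ contributes to $C(\zeta)_{S,T}$. From
$\zeta\Pi=\Pi\,C(\zeta)$ we get
\[
 \zeta\Pi_{S,T}=\mathbf 1\bigl\{S\cap[2w+1]=\varnothing,\ T=S\cup[2w]\bigr\}
 \qquad(|T\setminus S|\le2w).
\]
The coefficients in~\eqref{eq:moments} are algebraic. By~\eqref{eq:sizes}, for $j\le m$,
\begin{equation}\label{eq:beta}
 \beta_j:=\zeta\mu_j=a_{j,\varnothing,[2w]}
 +\sum_{i=2w+2}^{\ell}a_{j,\{i\},[2w]\cup\{i\}}\sqrt{\frac2{\pi\Sigma_{ii}}},
\end{equation}
where $a_{j,S,T}=0$ if $|T|>j$. Put $M(z)=\sum_j\mu_jz^j/j!$ and
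$B(z)=\sum_{j\le m}\beta_jz^j/j!$. Applying $\zeta$ to the coefficients of $\log M(z)$
gives
\begin{equation}\label{eq:zk}
 \zeta\kappa_m=m!\,[z^m]\,\frac{B(z)}{M(z)} .
\end{equation}
By Proposition~\ref{prop:lie}(c) this vanishes on $U$. The right side is analytic on
$\Omega$, so it vanishes on the half-line. As an analytic function of $v$ it then
vanishes for all $v>0$. We show that this is false.

\emph{Nonvanishing.} On the line,
$\varepsilon^\top\Sigma\varepsilon=v+2\ell-1-2\sum_i\varepsilon_i\varepsilon_{i+1}$.
Therefore
\[
 \E e^{z\langle\varepsilon,G\rangle}
 =e^{(v+2\ell-1)z^2/2}\prod_{i=1}^{\ell-1}
 \bigl(\cosh z^2-\varepsilon_i\varepsilon_{i+1}\sinh z^2\bigr).
\]
The monomial $\varepsilon_{[2w]}$ is obtained only by taking the second term in the
factors $i=1,3,\ldots,2w-1$. By Lemma~\ref{lem:moments},
\begin{equation}\label{eq:gen}
 \sum_ja_{j,\varnothing,[2w]}\frac{z^j}{j!}
 =e^{(v+2\ell-1)z^2/2}(-\sinh z^2)^w(\cosh z^2)^{\ell-1-w}.
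\end{equation}

Suppose that $\ell\le2w+1$ or $m=2w$. Then the sum over $i$ in~\eqref{eq:beta} is zero,
and in~\eqref{eq:zk} we may replace $B$ by the series~\eqref{eq:gen}. As $v\to\infty$,
coefficient by coefficient,
\[
 v^wB(z/\sqrt v)\to(-1)^wz^{2w}e^{z^2/2},\qquad
 M(z/\sqrt v)\to\E e^{z|W_1|}=2\Phi(z)e^{z^2/2}.
\]
Hence
\[
 v^{w-m/2}\,[z^m]\frac{B(z)}{M(z)}\ \to\ (-1)^w\,[z^{m-2w}]\frac1{2\Phi(z)} .
\]
Now $2\Phi(z)=1+c\,(z-z^3/6+\cdots)$, where $c=\sqrt{2/\pi}$ and the series has rational
coefficients. The limit is thus a polynomial in $c$ over $\mathbb Q$ with the leading
term $\pm c^{m-2w}$. It is not zero, because $\pi$ is transcendental.

The remaining case is $m=2w+1$ and $\ell\ge2w+2$. By \eqref{eq:beta} and~\eqref{eq:gen},
$\beta_j=0$ for $j<2w$ and $\beta_{2w}=(-1)^w(2w)!$. So the right side of~\eqref{eq:zk} is
$\beta_m-(-1)^wm!\,\mu_1$. Here $\beta_m$ is a rational function of $v$, since
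$\Sigma_{ii}=2$ for $i\ge2$. But $\mu_1=c\,\{\sqrt{1+v}+(\ell-1)\sqrt2\}$ is not rational
in $v$. So the difference does not vanish identically, and the proof is complete.
\end{proof}

\section{The fifth cumulant under the uniform null}\label{sec:five}

Theorem~\ref{thm:cum} concerns functions, and a single value can be simpler than the
function. This happens for $\kappa_4$ at $t=1$, where the four-variate sign moment equals
$2/15$ \cite[Remark~4.4]{BE}. We now determine what remains at order five.

Let $\mathcal A$ be the algebra of elementary constants proposed in open problem~1
of~\cite{BE}. It is generated over $\mathbb Q$ by $\pi^{\pm1/2}$, the square roots of
positive integers and the arcsines of rational numbers. Let
$M_6=\E\max(W_1,\ldots,W_6)=1.2672\ldots$. The expected maxima of up to five such
variables have classical values in $\mathcal A$, whereas the known expression for $M_6$
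contains an unevaluated integral; see~\cite{finch2011}.

\begin{proposition}[Order five]\label{prop:five}
The moment $J=\E\prod_{i=1}^5|W_{i+1}-W_i|=2.75648\ldots$ equals
\[
 \frac{16}{15}M_6+\frac1{3\sqrt\pi}
 +\frac{4\sqrt3-\frac43-18\arcsin\frac13}{\pi^{3/2}}
 +\frac{8\sqrt3+8\sqrt2\arccos\frac15-4\sqrt3\arccos\frac35}{\pi^{5/2}} .
\]
For $n\ge5$ we have $\kappa_5(D)-128(n-5)M_6\in\mathcal A$. So for $n\ge6$, $\kappa_5(D)$
lies in $\mathcal A$ if and only if $M_6$ does.
\end{proposition}

\begin{proof}
Put $u_a(x)=2\Phi(\sqrt a\,x)-1$ and $u=u_1$. By the proof of \cite[Lemma~4.3]{BE},
\[
 \psi(x):=\E|W_2-W_1|\,|x-W_2|=\frac{2x}{\sqrt\pi}u_2+\frac2\pi e^{-x^2}+\frac{1-u^2}2 .
\]
One integration by parts gives
\[
 K(x):=2\int_0^x\varphi\psi=P+\frac{2\sqrt3}\pi u_3-g,\qquad
 P=\frac u2-\frac{u^3}6,\quad g=\frac4{\sqrt\pi}\varphi u_2 .
\]
Condition on $W_3$ and $W_4$, and write $|x-y|$ as the length of the interval between
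$x$ and $y$. This gives
\begin{equation}\label{eq:J}
 J=\iint(\varphi\psi)(x)\,|x-y|\,(\varphi\psi)(y)\,\dd x\,\dd y
 =\frac12\int_\R\bigl(K(\infty)^2-K^2\bigr).
\end{equation}

Let $U_j=\E u(W_1/\sqrt2)^j$, so that $U_2=\frac2\pi\arcsin\frac13$. All integrals below
are over $\R$. Integration by parts, with $x\varphi=-\varphi'$, gives for even $j\ge2$
\begin{gather*}
 \int(1-u^j)=\frac{2j(j-1)}{\sqrt\pi}U_{j-2},\qquad
 \int\varphi u^{j-1}u_2=\frac{1-U_j}j,\\
 \int(\tfrac13-Pu_3)=-4\int\varphi^2uu_3
 +\frac8{\sqrt3}\int\varphi(x)\varphi(\sqrt3x)(1-u^2).
\end{gather*}
We combine these with Sheppard's formula in the form
\[
 \sqrt\lambda\int\varphi(\sqrt\lambda x)\,u_au_b
 =\frac2\pi\arcsin\sqrt{\frac{ab}{(a+\lambda)(b+\lambda)}} .
\]
The six integrals that occur in~\eqref{eq:J} are then
\begin{align*}
 \int(\tfrac19-P^2)&=\frac{1-4U_2+\frac53U_4}{\sqrt\pi}, &
 2\int Pg&=\frac{\frac53-2U_2+\frac13U_4}{\sqrt\pi},\\
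 \int(1-u_3^2)&=\frac4{\sqrt{3\pi}}, &
 \int u_3g&=\frac2{\sqrt\pi},\\
 \int(\tfrac13-Pu_3)&=\frac{\frac8{\sqrt6}\arccos\frac15-2\arccos\frac35}{\pi^{3/2}}, &
 \int g^2&=\frac8{3\pi^{3/2}} .
\end{align*}
Summing, we find
\[
 J=\frac{\frac43-3U_2+U_4}{\sqrt\pi}+\frac{4\sqrt3-\frac43}{\pi^{3/2}}
 +\frac{8\sqrt3+8\sqrt2\arccos\frac15-4\sqrt3\arccos\frac35}{\pi^{5/2}} .
\]
The stated value follows from
$M_6=30\int\varphi^2\Phi^4=\frac{15}{16\sqrt\pi}(1+6U_2+U_4)$.

Now let $G_i=W_{i+1}-W_i$. By \cite[Lemma~4.1]{BE}, $\kappa_5(D)$ is the sum of the joint
cumulants of $|G_{i_1}|,\ldots,|G_{i_5}|$ over the tuples whose indices form an interval.
Each is an integer polynomial in moments $\E\prod|G_i|^{k_i}$ with $\sum k_i\le5$.

If at most three $k_i$ are odd, the recursion in the proof of Lemma~\ref{lem:moments}
shows that the moment lies in $\mathcal A$. Here we use that each partial correlation
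$\rho$ has a rational square, and that $2\arcsin|\rho|=\frac\pi2-\arcsin(1-2\rho^2)$. If
four $k_i$ are odd, they equal $1$ and the others are $0$. The moment then either factors
by independence or is Finch's four-edge moment, which lies in $\mathcal A$
\cite{finch2015}, \cite[Lemma~4.3]{BE}. The only other moment is $J$. It occurs with
coefficient $1$ for each of the $120(n-5)$ tuples of five consecutive edges, and
$120\cdot\frac{16}{15}=128$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\emph{For each fixed null.} Corollary~\ref{cor:cdf} has no genericity assumption, and a
formula may use constants chosen for the given null. Thus the condition $r_1=r_3$ of
\cite[Proposition~4.14(c)]{BE} is necessary for any finite formula in error functions.
The function $T$ cannot be eliminated from the density for $n=4$, and it no longer
suffices for the distribution function at $n=4$ or for the density at $n=5$. This
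applies in particular to the classical mean successive difference. By
Remark~\ref{rem:pearson}, gamma and beta distribution functions with fixed parameters do
not change these conclusions.

\emph{For the cumulants as functions of the null.} Elementary formulas exist exactly for
$m\le3$ or $n\le4$. Outside that range there is none on any open set of nulls, and none
on any interval of the line $\br(t)$. The classical reduction to orthant probabilities
already attains the least possible dimension.

\emph{Not covered.} The lower bounds concern finite exact formulas. They do not restrict
series, numerical quadrature or approximations. Theorem~\ref{thm:cum} does not decide the
arithmetic nature of a cumulant at one given null, and Proposition~\ref{prop:five}
reduces open problem~1 of~\cite{BE} at order five without solving it.

\section{Open problems}\label{sec:open}

\begin{enumerate}
\item \textbf{The constant $M_6$.} We expect that $M_6\notin\mathcal A$, but have no
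proof. By Proposition~\ref{prop:five}, this would answer open problem~1 of~\cite{BE} in
the negative at its first unknown order.

\item \textbf{Exceptional families of nulls.} For $n\ge5$, find the algebraic curves of
nulls, if there are any, along which $\kappa_4(Q_\br)$ is elementary.

\item \textbf{The cyclic statistic.} Its unit ball is not a cross-polytope for $n\ge3$.
The proof of Lemma~\ref{lem:geom}(a) uses the two edges $[v,v']$ and $[v,-v']$, and so
does not apply. Does the distribution function of the cyclic limit have normal dimension
$n-1$ for every positive null?
\end{enumerate}

\end{document}
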